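# A Conservation Law for the Age of Information on Long Paths of Exponential Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Age of Information measures how stale the latest delivered status update is. We determine which ages can be offered simultaneously to $K$ flows that share a long path of $N$ queues. Service times are independent, exponential and unknown to the scheduler, and each service rate is a flow term plus a link term. Every flow is delivered in order and without losses. For fixed stable traffic rates and $N\to\infty$, we prove that an explicit weighted average of the ages is the same, up to $o(N)$, under every work-conserving policy. The corresponding inequalities for subsets of flows describe the whole achievable region of ages per hop. We obtain the limiting age of every level under preemptive priorities, also with finitely many entry points, and an index rule that minimizes the weighted age on a shared path to first order. For every finite $N$ and arbitrary arrivals, we also prove that preemptive Highest Age First scheduling stochastically minimizes the largest age at any given time.

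## I. Introduction

The *Age of Information* (AoI) of a flow is the time since its freshest delivered update was generated [1]. It is the relevant metric when a monitor needs to know the current state of a remote process.

In satellite and sensor networks, updates cross many relays and share them with flows that have other packet sizes and other entry points. Vikhrova *et al.* [2] proposed to compensate for a longer route by giving priority to the relayed flow. They studied two nodes, and named more hops, more priority levels and age-aware management as directions for further work. Behind their proposal lies a general question: which combinations of ages can scheduling achieve, and when is a priority rule the right choice?

For the mean delays in a single queue, the answer is classical. Kleinrock's conservation law fixes one weighted sum of the delays [4], and the achievable delays form a polytope whose vertices are the priority rules [5]. The argument rests on the fact that the unfinished work does not depend on the policy. This fact fails from the second hop onward when the flows have different service rates, since the order of service at one node changes the idle time of the next.

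We show that a conservation law reappears on long paths, with different weights. Take $N$ identical links, and let flow $i$ have Poisson rate $\lambda_i$ and exponential service rate $\mu_i$, with total load below one. Let $\theta\in(0,\min_i\mu_i)$ solve $\sum_i\lambda_i/(\mu_i-\theta)=1$. Under any work-conserving policy, preemptive or not, that does not know the service times, the ages at any time $t\gg N$ satisfy

$$
\sum_{i=1}^K\frac{\lambda_i}{\mu_i-\theta}\,\Delta_i(t)=\frac N\theta+o(N)
$$

in probability and in mean (Theorem 2). From this law we derive the limiting ages under preemptive priorities (Theorem 3), and the achievable region with its optimal policies (Theorem 4). Theorem 1 is an exact optimality result for paths of any length.

Section II reviews earlier work and Section III defines the model. Section IV contains the statements and proofs. Section V evaluates the formulas, and Section VI concludes.

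## II. Related works

Priorities at a single node are analyzed in [6], [7]. Chiariotti *et al.* [3] study Highest Age First (HAF) scheduling on a multi-hop line through bounds and simulation. Optimality in stochastic order is known for one flow in a multi-hop network [8], and for several flows over one hop with synchronized arrivals and a common service distribution [9]. Those two works let fresh updates bypass stale ones. As in [2], we require every update to be delivered in order.

Conservation laws and their polyhedra are developed in [10], [11], and we use the adaptive greedy algorithm of [11]. For general multiclass networks this approach gives outer bounds [12]. If all flows have the same service rate, the mean-delay version of our region follows from the product form of Jackson networks. Our contribution concerns flow-dependent rates, for which that product form is not available.

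Our starting point is the interchangeability of exponential servers [13]. Weber [14] noted that the makespan of certain flow shops does not depend on the job order, and general permutation symmetries are proved in [15], [16]. Closest to our method, Maga and Tóth [17] show that overtakes among the fast or among the slow particles of an exclusion process leave the law of its sorting time unchanged. Proposition 1 extends this idea to release times and to adaptive policies that may idle. The first-order passage time of a fixed sequence of packets is known from [18]. For completeness, we prove the versions of these tools that we need, using the queueing map of [20] and the perturbation argument of [19].

In statistical physics, the speed of an impurity [21] and the currents of a two-species exclusion process [22], [23] have been computed on a ring with constant overtaking rates. The saddle-point equations in [23] have the same form as our law for two flows. To our knowledge, neither a law valid for arbitrary scheduling nor the achievable region has been obtained before.

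## III. System model

The flows $\mathcal K=\{1,\dots,K\}$ cross nodes $1,\dots,N$ in series. The buffers are infinite and initially empty. Packet $n\ge1$ of flow $i$ is generated at time $g_{i,n}>0$ and reaches node 1 at time $r_{i,n}\ge g_{i,n}$. Both sequences are nondecreasing in $n$, tend to infinity, and are independent of the service times.

Let $G_i(t)$, $A_i(t)$ and $D_i(t)$ count the packets of flow $i$ that have been generated, have reached node 1, and have left node $N$ by time $t$. With $g_{i,0}=0$, the backlog and the AoI are

$$
Q_i(t)=A_i(t)-D_i(t),\qquad \Delta_i(t)=t-g_{i,D_i(t)}.
$$

All service times are independent. A packet of flow $i$ has an exponential service time at node $k$ with rate

$$
\mu_i+\beta_k>0. \tag{1}
$$

This covers identical links with arbitrary mean packet sizes ($\beta_k=0$), and unequal links with a common mean packet size.

A *policy* divides the capacity of each node among the oldest packets of the flows present there. It may preempt and it may idle. It may use the history of the whole network, independent randomization, and all generation and arrival times, including future ones. It does not know the remaining service times and does not discard packets.

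A policy *favors* a set of packets if every node gives its full capacity to that set whenever it holds one of its members. A policy is *work-conserving* if it favors the set of all packets. First Come First Serve (FCFS) and the non-preemptive priority of [2] are examples.

**Long paths.** In the asymptotic results, $K$, $\lambda_i$ and $\mu_i$ are fixed, while the policy and the arrivals may depend on $N$. Throughout, $t_N$ is an arbitrary deterministic sequence with $t_N/N\to\infty$. Constants $c,C,C_p$ do not depend on $N$, on $t$ or on the policy. For a process $Z$ we write $Z\simeq zN$ if

$$
\sup_t\|Z(t)\|_p\le C_pN\ \text{ for all }p\ge1,\qquad Z(t_N)/N\to z\ \text{ in probability for all }(t_N).
$$

The convergence then holds in every $L^p$. Since $t_N$ may grow arbitrarily fast, it also covers steady-state and long-run average means.

A counting process $A$ is *regular with rate $\lambda$* if, for every $\varepsilon>0$,

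$$
R_\varepsilon[A](t):=\sup_{0\le s\le t}\Big(|A(t)-A(s)-\lambda(t-s)|-\varepsilon(t-s)\Big)\simeq0 .
$$

Poisson and periodic processes are regular, because for them $R_\varepsilon$ has an exponential tail uniformly in $t$. We assume the following.

* **(A1)** The sequence $\beta_1,\beta_2,\dots$ is nonnegative and bounded, its empirical distribution converges, and $\mu_i>0$ with $\sum_i\lambda_i/\mu_i<1$.
* **(A2)** $G_i$ and $A_i$ are regular with rate $\lambda_i>0$, and $G_i-A_i\simeq\lambda_ia_iN$.

Here $a_iN$ is the age that flow $i$ accumulates before it enters the path. For a source attached to node 1, $a_i=0$.

For a nonempty $F\subseteq\mathcal K$, let $\theta_F$ be the unique root in $(0,\min_{i\in F}\mu_i)$ of $\sum_{i\in F}\lambda_i/(\mu_i-\theta)=1$. Define

$$
w_i^F=\frac{\lambda_i}{\mu_i-\theta_F}\quad(i\in F),\qquad
\ell(\theta)=\lim_{N\to\infty}\frac1N\sum_{k=1}^N\frac1{\beta_k+\theta}, \tag{2}
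$$

and put $w_i^F=0$ outside $F$. The weights $w_i^F$ sum to one. On identical links, $\ell(\theta)=1/\theta$.

**Preliminaries.** With $s=t-\Delta_i(t)$ we have $G_i(s-)\le D_i(t)\le G_i(s)$. Age and backlog are therefore related by

$$
|G_i(t)-D_i(t)-\lambda_i\Delta_i(t)|\le\varepsilon\Delta_i(t)+R_\varepsilon[G_i](t). \tag{3}
$$

We also use a standard fact. If $X,Y,S$ are independent exponentials with rates $a$, $b$, $a+b$, then

$$
\big(S+(X-Y)^+,\ S+(Y-X)^+,\ \min(X,Y)\big)\overset d=(X,Y,S). \tag{4}
$$

Indeed, $\min(X,Y)$ has rate $a+b$ and is independent of $X-Y$. The map in (4) exchanges it with $S$ and keeps $X-Y$.

## IV. Analysis

### A. Paths of any length

In this subsection we condition on the generation and arrival times, and (A1)–(A2) are not needed. We begin with two consecutive packets that start from the same node.

**Lemma 1.** *Fix real numbers $s,c_1,\dots,c_N$. Let $u_0=v_0=s$ and*

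$$
u_k=\max(u_{k-1},c_k)+X_k,\qquad v_k=\max(v_{k-1},u_k)+S_k,
$$

*where all $X_k,S_k$ are independent exponentials with rates $\mu+\beta_k$ and $\mu'+\beta_k$. The law of $(v_1,\dots,v_N)$ is unchanged when $\mu$ and $\mu'$ are exchanged.*

*Proof.* Let $\mu<\mu'$, and let $Y_0$ be an independent exponential of rate $\mu'-\mu$. Obtain $(X_k',Y_k,S_k')$ by applying the map (4) to $(X_k,Y_{k-1},S_k)$. By induction, $(X_k',S_k')_k$ has the same law as $(X_k,S_k)_k$. Also $X_k'+S_k'=X_k+S_k$.

Let $u',v'$ solve the recursion when the first packet uses $S'_k$ and the second uses $X'_k$, so that the rates are exchanged. We claim that

$$
v_k'=v_k,\qquad u_k=\max(u_k',\,v_k-Y_k).
$$

This holds for $k=0$. Suppose that it holds for $k-1$, and put $b=\max(u'_{k-1},c_k)$. Then $u_k=X_k+\max(b,v_{k-1}-Y_{k-1})$, and so

$$
v_k=\max\big(v_{k-1}+X_k',\ b+X_k+S_k\big)=\max(v_{k-1},b+S_k')+X_k'=v_k'.
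$$

Furthermore,

$$
\max(u_k',v_k-Y_k)=\max\big(b+\min(X_k,Y_{k-1}),\ b+X_k-(Y_{k-1}-X_k)^+,\ v_{k-1}+X_k-Y_{k-1}\big).
$$

The larger of the first two entries is $b+X_k$, so the right side equals $u_k$. ∎

For a finite set $\mathcal J$ of packets, let $T(\mathcal J)$ be the time at which the policy has delivered all of them. Let $T^*(\mathcal J)$ be the same time when $\mathcal J$ is alone in the network and is served FCFS.

**Proposition 1.** *For every policy and every $t$, $\ \mathbb P\{T(\mathcal J)\le t\}\le\mathbb P\{T^*(\mathcal J)\le t\}$. Equality holds if the policy favors $\mathcal J$.*

*Proof.* Let $z\in\{1,\dots,N+1\}^{\mathcal J}$ record the positions of the packets. Position $N+1$ means delivered. A packet that has not yet arrived has position 1 but cannot be served. Let $V(s,z)$ be the probability that $\mathcal J$ is delivered by time $t$ when it is served alone and FCFS from state $z$ at time $s$.

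We first check that $V$ does not depend on the order within the queues. Take two consecutive packets in the same queue. Condition on the departure times $c_k$ of the packet ahead of them, with $c_k=s$ if there is none or it has already left node $k$. By Lemma 1, applied to the remaining nodes, exchanging the pair does not change the law of the departure times of the rear packet. All later packets depend on the pair only through these times, so $V$ is unchanged.

The function $V$ is continuous in $s$. Between arrival epochs it satisfies the backward equation of the finite FCFS Markov chain,

$$
-\partial_sV=\sum_k\gamma_k,\qquad \gamma_k(s,z)=(\mu_{i(j)}+\beta_k)\big(V(s,z+e_j)-V(s,z)\big). \tag{5}
$$

Here $j$ is the first packet in queue $k$, $i(j)$ is its flow, and $\gamma_k=0$ if the queue is empty. We may reorder one queue without changing $V$ or the other queues. Hence *$\gamma_k$ is the same for every packet $j$ in queue $k$*. Moreover $\gamma_k\ge0$, because advancing the first packet amounts to setting one service time to zero, which cannot delay any FCFS departure.

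Now run the given policy. Let $Z_s$ be the positions of $\mathcal J$, and let $U_k(s)\le1$ be the share of node $k$ given to $\mathcal J$. A packet completes service with intensity equal to its rate times its share. Dynkin's formula and (5) give

$$
\mathbb P\{T(\mathcal J)\le t\}=\mathbb E\,V(t,Z_t)=V(0,Z_0)-\mathbb E\int_0^t\sum_k\gamma_k(s,Z_s)\big(1-U_k(s)\big)\,ds .
$$

The integrand is nonnegative, and it vanishes if the policy favors $\mathcal J$. ∎

The form (1) is necessary for this equality. Suppose that two packets start together on two nodes, with rates $(b_1,b_2)$ and $(b_1',b_2')$, and are served in this order. Their mean clearing time is the sum of the four mean service times minus $1/(b_2+b_1')$. The two orders therefore agree only if $b_2+b_1'=b_1+b_2'$.

Given offsets $x\in\mathbb R^K$, attach the label $g_{i,n-1}+x_i$ to packet $n$ of flow $i$. Under the policy $\mathrm{HAF}(x)$, every node preemptively serves the packet with the smallest label. Equivalently, among the flows present it serves the one whose age at its own output, minus $x_i$, is largest. The policy needs neither the rates nor the state of other nodes.

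**Theorem 1.** *Assume (1). For every $N$, all generation and arrival times, and all $x$, $t$ and $y$, the policy $\mathrm{HAF}(x)$ maximizes*

$$
\mathbb P\Big\{\max_i\big(\Delta_i(t)-x_i\big)\le y\Big\}
$$

*over all policies.*

*Proof.* We argue as for the classical earliest-due-date rule. Let $\mathcal J$ be the finite set of packets with label below $t-y$. The inequality $\Delta_i(t)-x_i\le y$ says that the first undelivered packet of flow $i$ has label at least $t-y$. The event in the theorem is thus $\{T(\mathcal J)\le t\}$. Since $\mathrm{HAF}(x)$ favors $\mathcal J$, Proposition 1 applies. ∎

### B. The conservation law

**Theorem 2.** *Assume (A1)–(A2). For a nonempty $F\subseteq\mathcal K$, let*

$$
W_F(t)=\sum_{i\in F}w_i^F\big(\Delta_i(t)-a_iN\big).
$$

*(a) Under any policies, $\mathbb P\{W_F(t_N)\le(\ell(\theta_F)-\eta)N\}\to0$ for every $\eta>0$.*

*(b) If the policies favor the packets of the flows in $F$, then $W_F\simeq\ell(\theta_F)N$. In particular, $W_{\mathcal K}\simeq\ell(\theta_{\mathcal K})N$ under all work-conserving policies.*

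*Both statements also hold with $Q_i/\lambda_i$ in place of $\Delta_i-a_iN$. In that form they need only (A1) and the regularity of the $A_i$.*

We first estimate the FCFS clearing time of a batch. Consider $m$ packets from the flows in $F$, with flow terms $\nu_1,\dots,\nu_m\in\{\mu_i:i\in F\}$ and service times $S_{jk}$. Let $L_l$ be the time needed to deliver packets $l,\dots,m$ when they start together at node 1. By the FCFS recursion, $L_l$ is the largest sum of the $S_{jk}$ along a lattice path from $(l,1)$ to $(m,N)$ whose steps increase one coordinate by one. Fix $\theta\in(0,\min_{i\in F}\mu_i)$ and put

$$
\varphi(\theta)=\sum_{j=1}^m\frac1{\nu_j-\theta}+\sum_{k=1}^N\frac1{\beta_k+\theta}.
$$

**Lemma 2.** *(i) There are independent exponentials $X_j$ of rates $\nu_j-\theta$, and independent exponentials $Y_k$ of rates $\beta_k+\theta$, such that*

$$
L_l\le\sum_{j>l}X_j+\sum_kY_k\quad\text{for all } l.
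$$

*The two families may depend on each other. This part requires only that these rates be positive.*

*(ii) Under (A1), if $|\varphi'(\theta)|\le C$, then $\|L_1-\varphi(\theta)\|_p\le C_pN^{3/4}$ for all $p\ge1$.*

*Proof.* Add independent weights $X_j$ at the sites $(j,0)$, and independent exponential weights of rates $\beta_k+\theta$ at the sites $(0,k)$. Let $H_{j,k}$ be the largest weight of a path from $(0,0)$ to $(j,k)$, so that $H_{j,k}=\max(H_{j-1,k},H_{j,k-1})+S_{jk}$ for $j,k\ge1$.

In each unit square, the two outgoing increments of $H$ are obtained from the two incoming increments and $S_{jk}$ by the map (4). By induction over the squares, the increments $Y_k=H_{m,k}-H_{m,k-1}$ are independent exponentials of rates $\beta_k+\theta$. Thus

$$
H(\theta):=H_{m,N}=\sum_jX_j+\sum_kY_k. \tag{6}
$$

Part (i) follows from $H_{m,N}\ge H_{l,0}+L_l$.

The hypothesis of (ii) implies $m\le CN$. Set $h=cN^{-1/4}$ with $c$ small. Construct $H(\theta\pm h)$ from the same variables by rescaling the boundary weights. By (6), each of $H(\theta)$ and $H(\theta\pm h)$ is within $C_p\sqrt N$ in $L^p$ of the corresponding value of $\varphi$. Also $|\varphi(\theta\pm h)-\varphi(\theta)|\le C(h+Nh^2)\le C\sqrt N$.

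Let $B$ be the boundary weight collected by a maximizing path for $H(\theta)$. Then $L_1\le H(\theta)\le L_1+B$. This path uses only one of the two boundaries, and one of the changes $\theta\to\theta\pm h$ multiplies every weight on that boundary by at least $1+h/C$. Consequently

$$
hB/C\le|H(\theta+h)-H(\theta)|+|H(\theta-h)-H(\theta)| .
$$

This gives $\|B\|_p\le C_pN^{3/4}$ and proves (ii). ∎

*Proof of Theorem 2.* Write $\theta=\theta_F$ and $R=\max_iR_\varepsilon[A_i](t)$. We first prove both statements for

$$
\widehat W(t)=\sum_{i\in F}w_i^F\frac{Q_i(t)}{\lambda_i}=\sum_{i\in F}\frac{Q_i(t)}{\mu_i-\theta}.
$$

*Lower bound.* We show that a small backlog would require some batch to have crossed the path too quickly. Let $t=t_N$ and $\varepsilon\le\min_i\lambda_i/2$. With probability tending to one, $R\le\varepsilon N$. We condition on generation and arrival times with this property.

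Consider a vector $q\in\mathbb Z_+^F$ such that

$$
\sum_{i\in F}\frac{q_i}{\mu_i-\theta}\le(\ell(\theta)-\eta)N. \tag{7}
$$

There are at most $CN^K$ such vectors, and their entries are at most $CN$.

From the packets of $F$ that have arrived by time $t$, remove the last $q_i$ of each flow $i$. Among the remaining ones, select the most recent arrivals, one at a time, until $\sum_j(\nu_j-\theta)^{-2}$ first reaches or exceeds $\sum_k(\beta_k+\theta)^{-2}$. There are enough packets for large $N$, since $A_i(t)\ge(\lambda_i-\varepsilon)t-\varepsilon N$. The selected set $\mathcal J_q$ satisfies the hypothesis of Lemma 2(ii), and it contains $m_i\le CN$ packets of flow $i$.

Let $s$ be the earliest arrival time in $\mathcal J_q$. Every packet of $F$ that arrived in $(s,t]$ was removed or selected, so

$$
m_i+q_i\ge(\lambda_i-\varepsilon)(t-s)-\varepsilon N .
$$

This first shows that $t-s\le CN$, with $C$ independent of $\varepsilon$. Dividing by $\mu_i-\theta$, summing, and using the definition of $\theta_F$, we then get

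$$
\sum_{i\in F}\frac{m_i+q_i}{\mu_i-\theta}\ge t-s-C\varepsilon N .
$$

Together with (7), this shows that the batch $\mathcal J_q$ has $\varphi(\theta)\ge t-s+\eta N/2$, provided that $\varepsilon$ is small and $N$ is large.

If $Q_i(t)=q_i$ for all $i\in F$, then $\mathcal J_q$ has been delivered by time $t$. On the other hand, $T^*(\mathcal J_q)\ge s+L_1$. Proposition 1, Lemma 2(ii) and Markov's inequality yield

$$
\mathbb P\{Q_i(t)=q_i,\ i\in F\}\le\mathbb P\{L_1\le\varphi(\theta)-\eta N/2\}\le C_pN^{-p/4}.
$$

Taking $p>4K$ and summing over $q$ proves (a) for $\widehat W$.

*Upper bound.* We measure the backlog with a fictitious node that is almost saturated. Fix $t$ and $h\in(0,\theta)$. Let $\mathcal J$ consist of all packets of $F$ that arrive by time $t$. Send these packets through an additional node $N+1$ with $\beta_{N+1}=2h-\theta$. Their service rates there, $\mu_i-\theta+2h$, are positive and have the form (1).

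Run the given policy on nodes $1,\dots,N$ until time $t$, and any policy that favors $\mathcal J$ afterwards. Let node $N+1$ use FCFS. The combined policy favors $\mathcal J$, so $T(\mathcal J)\overset d=T^*(\mathcal J)$ in the extended network.

Every packet counted in $Q_i(t)$, $i\in F$, must still be served at node $N+1$ after time $t$. Therefore

$$
\widehat W_h:=\sum_{i\in F}\frac{Q_i(t)}{\mu_i-\theta+2h}\le\mathbb E\big[(T(\mathcal J)-t)^+\mid Q(t)\big],
$$

and Jensen's inequality gives

$$
\|\widehat W_h\|_p\le\|(T^*(\mathcal J)-t)^+\|_p. \tag{8}
$$

Number $\mathcal J$ by arrival times $r_1\le\dots\le r_m$. Then $T^*(\mathcal J)=\max_l(r_l+L_l)$. Condition on the arrivals, and apply Lemma 2(i) to the $N+1$ nodes with parameter $\theta-h$. Since $\sum_{i\in F}\lambda_i/(\mu_i-\theta+h)<1$, we can choose $\varepsilon>0$ such that

$$
\sum_{i\in F}(\lambda_i+\varepsilon)\Big(\frac1{\mu_i-\theta+h}+\varepsilon\Big)\le1 .
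$$

At most $(\lambda_i+\varepsilon)(t-r_l)+R$ of the packets $j>l$ belong to flow $i$. Hence $\sum_{j>l}(\mathbb EX_j+\varepsilon)\le t-r_l+CR$, and

$$
(T^*(\mathcal J)-t)^+\le\sum_{k=1}^{N+1}Y_k+CR+\max_l\sum_{j>l}(X_j-\mathbb EX_j-\varepsilon). \tag{9}
$$

By the Chernoff bound, the last term has an exponential tail uniformly in $m$. The first term has $L^p$ norm $O(N)$ and mean $\sum_{k\le N}(\beta_k+\theta-h)^{-1}+1/h$. Finally, $R\simeq0$ and $\widehat W\le(1+Ch)\widehat W_h$, with $C$ independent of $h$. Thus (8) and (9) give

$$
\sup_t\|\widehat W(t)\|_p\le C_pN,\qquad
\limsup_N\frac{\mathbb E\widehat W(t_N)}N\le(1+Ch)\,\ell(\theta-h).
$$

Letting $h\to0$ bounds the limit superior by $\ell(\theta)$. Since $\widehat W\ge0$, this and the lower bound imply $\widehat W(t_N)/N\to\ell(\theta)$ in $L^1$. This proves (b) for $\widehat W$.

*From backlog to age.* By (3),

$$
(\lambda_i+\varepsilon)\Delta_i\ge(G_i-A_i)+Q_i-R_\varepsilon[G_i],\qquad
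(\lambda_i-\varepsilon)\Delta_i\le(G_i-A_i)+Q_i+R_\varepsilon[G_i].
$$

Use (A2) and let $\varepsilon\to0$. The first inequality transfers (a) to $W_F$, and the two together transfer (b). ∎

The proof uses only the bounds on the $\beta_k$ and their limiting distribution. It therefore applies to any segment of $\alpha N+O(1)$ consecutive nodes, $\alpha>0$, with $\alpha\ell$ in place of $\ell$.

### C. Priorities and entry points

Let $\sigma=(\sigma_1,\dots,\sigma_K)$ list the flows from the highest priority to the lowest, and let $F_j=\{\sigma_1,\dots,\sigma_j\}$. Define $d^\sigma\in\mathbb R^K$ by the triangular system

$$
\sum_{i\in F_j}\frac{\lambda_i\,d_i^\sigma}{\mu_i-\theta_{F_j}}=\ell(\theta_{F_j}),\qquad j=1,\dots,K. \tag{10}
$$

To connect several paths, we need to know that a path preserves regularity.

**Lemma 3.** *If $A_i$ is regular with rate $\lambda_i$ and $Q_i\simeq qN$ for some constant $q$, then $D_i$ is regular with rate $\lambda_i$.*

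*Proof.* Fix $\varepsilon,\eta>0$, and put $s_m=(t-m\eta N)^+$ for $0\le m\le\lceil t/(\eta N)\rceil$. Since $D_i=A_i-Q_i$ is nondecreasing, comparison with this grid gives

$$
R_{2\varepsilon}[D_i](t)\le(\lambda_i+2\varepsilon)\eta N+R_\varepsilon[A_i](t)+\sum_{m\ge1}\big(|Q_i(t)-Q_i(s_m)|-\varepsilon(t-s_m)\big)^+ .
$$

We have $t-s_m\ge(m-1)\eta N$, and $(x-y)^+\le x^3/y^2$ for $x\ge0$, $y>0$. The $m$th term therefore has $L^p$ norm at most $C_pN/m^2$, where $C_p$ depends on $\varepsilon$ and $\eta$. This proves the moment bound.

For fixed $m$ and $t=t_N$, the norm of the $m$th term is $o(N)$. By dominated convergence, the same holds for the sum. Now let $\eta\to0$. ∎

**Theorem 3.** *(a) Under (A1)–(A2), if every node uses the preemptive priority order $\sigma$, then $\Delta_i\simeq(a_i+d_i^\sigma)N$.*

*(b) Consider an acyclic network of finitely many segments, in which segment $e$ has $\alpha_eN+O(1)$ nodes, $\alpha_e>0$. Each flow has a regular source and follows a fixed route of whole segments. Each segment satisfies (1) and (A1) with its own parameters and flows, and uses its own preemptive priority order. If $d^e$ solves (10) for segment $e$, then the end-to-end ages satisfy*

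$$
\Delta_i\simeq N\sum_{e\text{ on the route of }i}\alpha_e\,d_i^e .
$$

*Proof.* The order $\sigma$ favors each of the sets $F_j$. Theorem 2(b) gives the $K$ equations (10), both for ages and for backlogs. This proves (a) and shows that $Q_i\simeq\lambda_id_i^\sigma N$.

For (b), treat the segments in topological order. The arrivals to a segment are independent of its service times, and they are regular by induction and Lemma 3. The backlog of flow $i$ in segment $e$ is therefore $\simeq\lambda_i\alpha_ed_i^eN$. Add these backlogs along the route and apply (3). ∎

The same limits hold in probability for the *system delay* and the *peak age* of the first packet generated after $t_N$. Indeed, this packet is delivered by time $t_N+xN$ exactly when $\Delta_i(t_N+xN)<xN$, and the generation gap around $t_N$ is $o(N)$ by regularity.

### D. The age region

We return to a single path and define

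$$
\mathcal P=\Big\{d\in\mathbb R^K:\ \sum_{i\in F}w_i^Fd_i\ge\ell(\theta_F)\ \text{ for all nonempty }F\subseteq\mathcal K\Big\}.
$$

Let $\mathcal B$ be the face of $\mathcal P$ on which equality holds for $F=\mathcal K$. By Theorem 2(a), no policy achieves limiting ages per hop outside $a+\mathcal P$.

Given costs $c\in\mathbb R_+^K$, build a priority order from the bottom up, as in [11]. Start with $F_K=\mathcal K$ and $c^K=c$. For $j=K,\dots,1$, set

$$
y_j=\min_{i\in F_j}\frac{c_i^j}{w_i^{F_j}},\qquad c^{j-1}=c^j-y_jw^{F_j},\qquad F_{j-1}=F_j\setminus\{\sigma_j\}, \tag{11}
$$

where $\sigma_j$ is a flow that attains the minimum.

**Theorem 4.** *Assume (A1)–(A2).*

*(a) $\mathcal B$ is the convex hull of the priority vectors $d^\sigma$, and $\mathcal P=\mathcal B+\mathbb R_+^K$.*

*(b) For every $d\in\mathcal B$, the policy $\mathrm{HAF}(N(a+d))$ gives $\Delta_i\simeq(a_i+d_i)N$ for all $i$. Thus $a+\mathcal P$ is exactly the set of age targets per hop that can be met as $N\to\infty$.*

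*(c) The preemptive priority order (11) minimizes $\liminf_N N^{-1}\sum_ic_i\,\mathbb E\Delta_i(t_N)$ over all policies.*

*(d) $\mathrm{HAF}(0)$ gives $\max_i\Delta_i\simeq y^*N$, where*

$$
y^*=\max_{F\ne\emptyset}\Big(\ell(\theta_F)+\sum_{i\in F}w_i^Fa_i\Big), \tag{12}
$$

*and no policy achieves a smaller limit.*

*Proof.* (a) Each $d^\sigma$ is attained by a policy, so it lies in $\mathcal P$ by Theorem 2(a). Hence $\mathcal P$ contains the closed convex set $\mathcal P'=\operatorname{conv}\{d^\sigma\}+\mathbb R_+^K$.

In (11), each $c^j$ is nonnegative and vanishes outside $F_j$. It follows that $y_j\ge0$ and $c=\sum_jy_jw^{F_j}$. For every $d\in\mathcal P$ we obtain

$$
c\cdot d\ge\sum_jy_j\,\ell(\theta_{F_j})=c\cdot d^\sigma. \tag{13}
$$

A point of $\mathcal P$ outside $\mathcal P'$ would be strictly separated from $\mathcal P'$ by some $c\ge0$, which contradicts (13). So $\mathcal P=\mathcal P'$. All $d^\sigma$ lie in $\mathcal B$ and all $w_i^{\mathcal K}$ are positive, which identifies $\mathcal B$ with the convex hull.

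(b) Write $d=\sum_\sigma\alpha_\sigma d^\sigma$ as a convex combination with positive coefficients. Cut the path into consecutive segments of $\alpha_\sigma N+O(1)$ nodes, and use the order $\sigma$ on the corresponding segment. The proof of Theorem 3(b) gives $Q_i\simeq\lambda_id_iN$, and so $\Delta_i\simeq(a_i+d_i)N$ under this policy.

By Theorem 1, under $\mathrm{HAF}(N(a+d))$ the positive part of $\Delta_i(t_N)/N-a_i-d_i$ then tends to zero in probability for every $i$. HAF is work-conserving. By Theorem 2(b), the $w^{\mathcal K}$-average of these differences tends to zero, so each difference does. Theorem 2(b) also supplies the moment bounds.

(c) Theorem 2(a) and the decomposition $c=\sum_jy_jw^{F_j}$ bound the limit inferior from below by $c\cdot(a+d^\sigma)$. Theorem 3(a) shows that the order $\sigma$ attains this value.

(d) The largest age is at least any weighted average of the ages, so Theorem 2(a) gives the lower bound. The vector $(y^*-a_i)_i$ lies in $\mathcal P$, so by (a) and (b) some policy attains $y^*$. By Theorem 1, $\mathrm{HAF}(0)$ does at least as well. The moment bounds again follow from Theorem 2(b). ∎

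## V. Selected numerical results

All numbers in this section are evaluations of the formulas above. We take two Poisson flows on identical links and write $\theta_i=\mu_i-\lambda_i$, $\rho_i=\lambda_i/\mu_i$ and $\rho=\rho_1+\rho_2$. The equation for $\theta=\theta_{\mathcal K}$ becomes $(\theta_1-\theta)(\theta_2-\theta)=\lambda_1\lambda_2$. If flow 1 has preemptive priority, (10) gives

$$
d_1=\frac1{\theta_1},\qquad d_2=\frac1{(1-\rho_1)\theta},\qquad
\theta=\frac{\theta_1+\theta_2-\sqrt{(\theta_1-\theta_2)^2+4\lambda_1\lambda_2}}2 . \tag{14}
$$

**Node-by-node analysis.** Treating every hop as an isolated preemptive priority queue with Poisson inputs would instead give

$$
\tilde d_2=\frac1{1-\rho_1}\Big(\frac1{\mu_2}+\frac{\rho_1/\mu_1+\rho_2/\mu_2}{1-\rho}\Big).
$$

This is exact for equal service rates. Table I shows that it can otherwise err in either direction.

*Table I. Low-priority age per hop for $\mu_1=1$ and $\rho_1=\rho_2=0.3$.*

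| $\mu_2$ | 0.1 | 0.5 | 1 | 2 | 10 |
|---|---|---|---|---|---|
| Limit $d_2$ | 25.50 | 5.71 | 3.57 | 2.86 | 2.55 |
| Node-by-node $\tilde d_2$ | 26.07 | 6.07 | 3.57 | 2.32 | 1.32 |

The ratio $d_2/\tilde d_2$ is unbounded. If we let $\lambda_1\to0$ after $N\to\infty$, then $\tilde d_2\to1/\theta_2$, whereas $d_2\to\max(1/\mu_1,1/\theta_2)$. On a long enough path, short updates pile up behind long priority packets, however rare these are.

**Choice of the priority order.** At a single node, the weighted delay is minimized by giving priority to the flow with the larger $c_i\mu_i/\lambda_i$. On a long path, (11) replaces this index by $c_i(\mu_i-\theta)/\lambda_i$. For $\mu=(1,100)$, $\lambda=(0.01,50)$ and $c=(1,10)$, the single-node rule prefers flow 1 and costs $11.32$ per hop. Rule (11) prefers flow 2 and costs $2.24$.

**Priority to relayed traffic.** Stretch the network of [2] so that flow 1 crosses $\alpha N$ hops alone before flow 2 joins it for $N$ hops. Theorem 2 and Lemma 3 give (A2) with $a_1=\alpha/\theta_1$ and $a_2=0$. By (12),

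$$
y^*=\max\Big(\frac{1+\alpha}{\theta_1},\ \frac1{\theta_2},\ \frac1\theta+\frac{\alpha w_1^{\mathcal K}}{\theta_1}\Big).
$$

Preemptive priority to the relayed flow gives the ages $(1+\alpha)N/\theta_1$ and $\mu_1N/(\theta\theta_1)$ to first order. It therefore attains $y^*$ if and only if $1+\alpha\ge\mu_1/\theta$.

With unit service rates and $\alpha=1$, as in the examples of [2], this condition reads $\rho\le1/2$, whatever the traffic split. At higher loads, strict priority overcompensates. For $\rho_1=\rho_2=0.45$ it gives the ages $3.64N$ and $18.18N$, while HAF gives $10.91N$ to both flows.

## VI. Conclusions

For in-order, lossless flows on a long path of exponential servers with rates of the form (1), work-conserving scheduling can only redistribute a fixed weighted age, to first order in $N$. The achievable region is a polyhedron whose vertices are the preemptive priority rules. HAF with suitable offsets reaches every efficient point, and it stochastically minimizes the largest offset age on paths of every length.

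Non-preemptive priorities obey the conservation law, but we have not determined their individual ages. For networks of several segments we have computed the ages under preemptive priorities, and have not optimized over policies that coordinate the segments. General service distributions, and update rates that vanish as $N$ grows, are also outside the present analysis.
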